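# Limit Cycles and Frequency Regulation of Inverters with Capacitive Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed secondary controller proposed for inverters with capacitive inertia integrates $(\omega-\omega^*)/\omega$ rather than $\omega-\omega^*$. This paper asks whether the difference matters. First, we let the controller integrate any smooth function of the frequency that vanishes with positive slope at $\omega^*$. We consider solutions whose line angles stay below $\pi/2$ and whose frequencies stay in a band around $\omega^*$, defined by a kinetic energy level and lying above $\omega^*/2$. All such solutions converge, on all feasible lossless networks, if and only if the function is linear on the band. Otherwise, some network of three inverters has a stable limit cycle. Second, we treat functions with nonzero curvature at $\omega^*$, such as the proposed one. Stable limit cycles then occur on every connected grid with at least two nodes and every connected communication graph, for suitably tuned, almost identical inverters with light nonuniform loads, small damping and weak communication. As damping and communication tend to zero together, the frequency ripple vanishes but the error in power sharing does not. Finally, a two-inverter example is worked out in closed form.

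## I. Introduction

Inverter-dominated grids lack the rotating masses that absorb sudden power imbalances. One remedy is to make the output frequency of an inverter proportional to the voltage of its DC-side capacitor, so that the capacitor acts as a rotor [1]. Monshizadeh, De Persis, Stegink, Monshizadeh and van der Schaft [2] studied networks of these *inverters with capacitive inertia* (ICIs). They proved that a distributed secondary controller locally restores the nominal frequency $\omega^*$ and the cheapest dispatch.

Their controller is a variant of distributed averaging integral control [3], [4], for which much is now known. On the swing equation this control has an exact energy function [4] and converges exponentially [5]. At low gain it stabilizes general stable plants [6]. It also tolerates monotone nonlinearities between the integrator and the power injection [6], [7]. In these results the *input* of the integrator is the frequency error itself. In [2] the input is $(\omega-\omega^*)/\omega$, the passive output of the improved swing equation [8]. This choice gives an exact energy function for one inverter. For a network, the derivative of the function used in [2] contains an indefinite term.

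Is that term an artifact of the proof, or can the integrator keep a lossless, damped network oscillating? Related effects are known. An external bias in the integrators displaces the dispatch [9], and DC-link control can surround the operating point of a grid-connected inverter by an unstable limit cycle [10]. To our knowledge, neither stable oscillations caused by the integrator input nor a characterization of the inputs that exclude them has been obtained.

We give both. Section II presents the model and the cases in which convergence holds. Section III shows that only a linear input guarantees convergence within angle and frequency limits on every network. Section IV shows that, on any connected grid and for suitable parameters, the input of [2] sustains a small ripple that holds the dispatch away from its optimum. Section V gives an example. The local theorem of [2] is unaffected, since the cycles coexist with the stable equilibrium.

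**Notation.** For a vector $a$, the matrix $[a]$ is diagonal with entries $a_i$. Scalar functions and powers act on vectors element-wise. We write $\mathbf 1$ for the vector of ones, $I$ for the identity, and $L^+$ for a pseudoinverse. The mean over a period is $\langle\cdot\rangle$, and $\operatorname{cov}(f,g)=\langle fg\rangle-\langle f\rangle\langle g\rangle$. A *stable limit cycle* is a nonconstant periodic solution whose nontrivial Floquet multipliers lie in the open unit disc.

## II. Inverters with Capacitive Inertia under Secondary Control

### A. Model

The grid is a connected graph with incidence matrix $B\in\mathbb R^{n\times m}$ and line coefficients $\Gamma=[\gamma]>0$. The line angles are $\eta=B^T\theta$, the frequencies are $\omega_i>0$, and $P$ is the constant load. The closed loop is

$$
\begin{aligned}
\dot\eta&=B^T\omega,\\
J[\omega]\dot\omega&=Q^{-1}\xi-P-B\Gamma\sin\eta-D[\omega](\omega-\mathbf 1\omega^*),\\
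\dot\xi&=-\mathcal L\xi-Q^{-1}\phi(\omega).
\end{aligned}\tag{1}
$$

The inertia $J$, damping $D$ and cost $Q=[q]$ are positive diagonal matrices. The matrix $\mathcal L$ is the weighted Laplacian of a connected undirected communication graph, and $P_m=Q^{-1}\xi$ is the power injection. Throughout, $\phi$ is smooth, $\phi(\omega^*)=0$ and $\phi'(\omega^*)>0$. The system of [2] has $\phi(\omega)=(\omega-\omega^*)/\omega$.

Rescaling time, $\omega$, $\xi$ and the parameters, we take $\omega^*=1$ and $\phi'(1)=1$. Adding a multiple of $Q^{-1}\mathbf 1$ to $P$ only translates $\xi$, so the loads in our constructions can always be made positive.

The balanced injection that minimizes $\frac12P_m^TQP_m$ is $P_m^\star=Q^{-1}\bar\xi$, where $\bar\xi=\mathbf 1\mathbf 1^TP/(\mathbf 1^TQ^{-1}\mathbf 1)$. As in [2], we require it to be feasible.

**Assumption 1.** There is $\bar\eta\in\operatorname{im}B^T\cap(-\frac\pi2,\frac\pi2)^m$ with $B\Gamma\sin\bar\eta=P_m^\star-P$.

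We call $(\bar\eta,\mathbf 1,\bar\xi)$ the *optimal equilibrium*. Define

$$
\Psi(\omega)=\tfrac12(\omega-1)^2+\tfrac13(\omega-1)^3,\qquad \Psi'(\omega)=\omega(\omega-1).
$$

Fix $\bar e\in(0,\frac1{12}]$ and the frequency band $\mathcal I=\{\omega>0:\Psi(\omega)<\bar e\}$. The band may be arbitrarily narrow, and the widest one is $(\frac12,\frac{1+\sqrt3}2)$. A solution is *secure* if $\eta(t)\in(-\frac\pi2,\frac\pi2)^m$ and $\omega(t)\in\mathcal I^n$ for all $t\ge0$.

**Remark 1.** For $n=1$, the function $J\int_1^\omega s\phi(s)\,ds+\frac12(\xi-\bar\xi)^2$ has derivative $-D\omega(\omega-1)\phi(\omega)$; compare [8]. Hence a single ICI with increasing $\phi$ has no limit cycle.

### B. Linear Integrator

For a linear input, the usual energy argument [4] applies once the kinetic term is replaced by $\Psi$.

**Lemma 1.** *Let Assumption 1 hold and let $\phi(\omega)=\omega-1$ on $\mathcal I$. Then every secure solution converges to the optimal equilibrium.*

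*Proof.* Along a secure solution, the function

$$
H=\sum_iJ_i\Psi(\omega_i)-\mathbf 1^T\Gamma\cos\eta-\eta^T\Gamma\sin\bar\eta+\tfrac12|\xi-\bar\xi|^2
$$

satisfies $\dot H=-\sum_iD_i\omega_i(\omega_i-1)^2-\xi^T\mathcal L\xi$. Thus $\xi$ is bounded. On the limit set, $\omega=\mathbf 1$ and $\xi\in\operatorname{span}\mathbf 1$. Summing the second equation of (1) gives $\xi=\bar\xi$. Then $B\Gamma(\sin\eta-\sin\bar\eta)=0$, so $(\eta-\bar\eta)^T\Gamma(\sin\eta-\sin\bar\eta)=0$ and $\eta=\bar\eta$. ∎

The quadratic part of $H$ shows in the same way that the linearization at the optimal equilibrium is Hurwitz. This linearization is the same for every $\phi$.

### C. Return Maps

We obtain limit cycles from the following form of Poincaré's continuation method.

**Lemma 2.** *Consider the maps*

$$
(s,w)\mapsto\big(s+\epsilon S(s,w,\epsilon),\;E(s)w+\epsilon W(s,w,\epsilon)\big),\tag{2}
$$

*where $S,E,W$ are $C^2$ in $(s,w,\sqrt\epsilon)$. Suppose that $S(s_0,0,0)=0$, that $\partial_sS(s_0,0,0)$ is Hurwitz, and that $I-E(s_0)$ is invertible. Suppose also that, in some operator norm and for some $c_0>0$,*

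$$
\|E(s)+\epsilon\,\partial_wW(s,0,0)\|\le1-c_0\epsilon\tag{3}
$$

*for all $s$ near $s_0$ and all small $\epsilon>0$. Then, for small $\epsilon>0$, there is an exponentially stable fixed point with $s=s_0+O(\sqrt\epsilon)$ and $w=O(\epsilon)$.*

*Proof.* Apply the implicit function theorem to $S=0$ and $(E-I)w+\epsilon W=0$, whose Jacobian at $(s_0,0,0)$ is block triangular and invertible. At the fixed point, the Jacobian of (2) has off-diagonal blocks $O(\epsilon)$ and diagonal blocks

$$
I+\epsilon\,\partial_sS(s_0,0,0)+o(\epsilon),\qquad E(s)+\epsilon\,\partial_wW(s,0,0)+o(\epsilon).
$$

Since $I$ and $E(s_0)$ have disjoint spectra, a similarity $I+O(\epsilon)$ removes the off-diagonal blocks and changes the diagonal ones by $O(\epsilon^2)$. Both resulting blocks have spectral radius below one. ∎

## III. Network with a Nonlinear Integrator

In this section we prove the converse of Lemma 1, using three inverters on a path. The first swings like a pendulum. The second is light, and its integrator feeds energy into the swing. The third is heavy and limits the amplitude by resonant absorption, an idea borrowed from the Sommerfeld effect in mechanics [11].

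### A. Energy Supplied by the Integrator

Put $\alpha=\theta_1-\theta_3$ and $\beta=\theta_2-\theta_3$. If node 2 has no inertia and injects the net power $p$, its angle $\beta=\Theta(\alpha,p)$ solves

$$
p+\gamma_1\sin(\alpha-\beta)=\gamma_2\sin\beta .
$$

Near any solution with both line angles in $(-\frac\pi2,\frac\pi2)$, the function $\Theta$ is smooth and $0<\Theta_\alpha<1$. Define

$$
U(\alpha,p)=P_1\alpha-\gamma_1\cos(\alpha-\Theta)-\gamma_2\cos\Theta-p\Theta .
$$

Then $U_p=-\Theta$ and $f:=U_\alpha=P_1+\gamma_1\sin(\alpha-\Theta)$. With $\omega_3=1$, constant $p$ and no damping, we obtain

$$
\dot\alpha=\omega_1-1,\qquad J_1\omega_1\dot\omega_1=-f,\qquad \omega_2=1+\Theta_\alpha(\omega_1-1).\tag{4}
$$

This system conserves $h=J_1\Psi(\omega_1)+U$. On a closed orbit, let $T(p,h)$ be the period and set

$$
\Pi(p,h)=\operatorname{cov}\big(\Theta,\phi(\omega_2)\big).
$$

The quantity $\Pi$ will be the mean rate at which a weak integrator at node 2 supplies energy.

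**Lemma 3.** *Suppose that $\phi$ is not linear on $\mathcal I$. Then $\gamma_1,\gamma_2,J_1,P_1$ can be chosen so that (4) has a secure closed orbit, at some $(p_0,h_0)$, with $\Pi>0$ and $\partial_hT\neq0$.*

*Proof.* Take $\lambda\in(0,1)$ and $\varsigma=\pm1$, and put $c_1=1/(1-\lambda)$ and $c_2=1/\lambda$. Define $\eta_i^0\in(-\frac\pi2,\frac\pi2)$ and $\gamma_i$ by $\tan\eta_i^0=\varsigma c_i$ and $\gamma_i\cos\eta_i^0=c_i$. Let

$$
P_1=-\gamma_1\sin\eta^0_1,\qquad p_0=\gamma_2\sin\eta_2^0-\gamma_1\sin\eta_1^0 .
$$

At $p=p_0$, the angle of line $i$ is

$$
\arcsin(\sin\eta_i^0+f/\gamma_i)=\eta_i^0+c_i^{-1}\big(f+\tfrac\varsigma2f^2\big)+O(f^3).
$$

Hence $\Theta=\eta_2^0+\lambda(f+\frac\varsigma2f^2)+O(f^3)$, $\Theta_\alpha=\lambda+O(f^2)$ and $f_\alpha=1+O(f)$.

Set $J_1=\delta^2$ and $f=\delta X$, and use the time $t/\delta$. Then (4) is smooth in $\delta$, and at $\delta=0$ it reads

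$$
X'=\omega_1-1,\qquad\omega_1\omega_1'=-X.\tag{5}
$$

The orbits of (5) are $\Psi(\omega_1)+X^2/2=e$, and we consider $0<e<\bar e$. Write $\psi(\omega)=\phi(1+\lambda(\omega-1))$. By (4), both $f$ and $f\psi(\omega_1)$ are time derivatives of periodic functions, so they have zero mean. On the orbit through $(X,\omega_1)=(\sqrt{2e},1)$ we therefore have

$$
\Pi=\tfrac12\lambda\varsigma\delta^2\operatorname{cov}\big(X^2,\psi(\omega_1)\big)+O(\delta^3),\tag{6}
$$

where the covariance is taken along (5).

Suppose that this covariance vanishes for all $\lambda$ and $e$. Define

$$
F_g(e)=\int_{\{\omega>0:\,\Psi(\omega)<e\}}g(\omega)\,\omega\sqrt{2(e-\Psi(\omega))}\,d\omega .
$$

Along (5), the integrals of $g(\omega_1)$ and $g(\omega_1)X^2$ over a period are $2F_g'$ and $2F_g$. Thus $F_\psi F_1'=F_\psi'F_1$, and $F_\psi/F_1$ is constant. Its limit at $e=0$ is $\psi(1)=0$, so $F_\psi=0$.

Let $v_-(x)<0<v_+(x)$ be the two solutions of $\Psi(1+v)=x$ with $1+v\in\mathcal I$. Let $\sigma(v)=\phi(1+v)/v$, which is smooth. The substitution $x=\Psi(\omega)$ gives

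$$
0=F_\psi(e)=\lambda\int_0^e\big(\sigma(\lambda v_+(x))-\sigma(\lambda v_-(x))\big)\sqrt{2(e-x)}\,dx .
$$

Convolving with $e^{-1/2}$ and differentiating twice, as in Abel's inversion, yields $\sigma(\lambda v_+(x))=\sigma(\lambda v_-(x))$ for all $\lambda$ and $x$.

Differentiating this identity in $\lambda$ and in $x$ gives two homogeneous linear equations for $\sigma'(\lambda v_\pm)$. They are dependent only if $v_+/v_+'=v_-/v_-'$. Since

$$
v_\pm/v_\pm'=v_\pm^2(1+v_\pm)=3x-v_\pm^2/2,
$$

this requires $v_-=-v_+$. That is impossible, because $\Psi(1+v)-\Psi(1-v)=2v^3/3$. Hence $\sigma'(\lambda v_\pm)=0$ for all $\lambda$ and $x$. So $\phi$ is linear on $\mathcal I$, a contradiction.

For some $\lambda$, the covariance in (6) is thus nonzero on an interval of values of $e$. The period of (5) is analytic in $e$ and equals

$$
2\int_0^e\Big(\frac1{v_+}-\frac1{v_-}\Big)\frac{dx}{\sqrt{2(e-x)}}=2\pi\Big(1-\frac e6+O(e^2)\Big).
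$$

It is not constant, so its derivative is nonzero somewhere in that interval. Fix such an $e$, choose $\varsigma$ to make the leading term of (6) positive, and take $\delta$ small. The orbit is secure, since $\omega_1\in\mathcal I$ and $\omega_2$ lies between $1$ and $\omega_1$. ∎

### B. Characterization of Convergence

We can now determine exactly which inputs exclude oscillations.

**Theorem 1.** *Let $\phi$ be smooth with $\phi(1)=0$ and $\phi'(1)=1$, and let $\mathcal I$ be a band as in Section II-A. The following are equivalent.*

1. *$\phi(\omega)=\omega-1$ on $\mathcal I$.*
2. *In every network (1) satisfying Assumption 1, every secure solution converges to the optimal equilibrium.*
3. *No network (1) of three inverters satisfying Assumption 1 has a secure stable limit cycle.*

*Proof.* Lemma 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Suppose that statement 1 fails, and take the data of Lemma 3. On the path 1–2–3, set

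$$
\begin{gathered}
J=\operatorname{diag}(J_1,\epsilon^2,M/\epsilon),\qquad D=\operatorname{diag}(\epsilon d,\epsilon d,\Delta/\epsilon),\\
Q=\operatorname{diag}(\epsilon^{-5/2},\epsilon^{-1/2},\epsilon^{1/2}/\kappa),\qquad \mathcal L=\epsilon\ell BB^T,\qquad P=(P_1,P_2,0)^T.
\end{gathered}
$$

The positive constants $\Delta,M,\kappa,d,\ell$ and the load $P_2$ are chosen below, and $\epsilon$ is chosen last.

*Step 1: Elimination of the light node.* Introduce coordinates by

$$
\xi=(\epsilon^{-1/2}x_1,\epsilon^{-1/2}x_2,\epsilon^{1/2}x_3)^T,\qquad\omega_3=1+\epsilon v,\qquad\beta=\Theta(\alpha,p-\epsilon g),
$$

where $p=x_2-P_2$. Then (1) is a smooth slow–fast system with fast equations

$$
\begin{aligned}
\epsilon\dot g&=\gamma_1\cos(\alpha-\Theta)(\omega_1-\omega_2)-\gamma_2\cos\Theta\,(\omega_2-1)+O(\epsilon),\\
\epsilon\omega_2\dot\omega_2&=g-d\,\omega_2(\omega_2-1).
\end{aligned}
$$

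On the critical manifold, $\omega_2$ is given by (4) and $g=d\,\omega_2(\omega_2-1)$. The fast Jacobian has positive determinant and trace $-d(2\omega_2-1)/\omega_2$. Near the orbit of Lemma 3 it is Hurwitz, because $\omega_2>\frac12$.

By Fenichel's theorem [12], a compact part of such a manifold persists for small $\epsilon$ as a locally invariant, exponentially attracting manifold. It has any prescribed finite smoothness, jointly in the slow variables and $\epsilon$. It therefore suffices to find a stable limit cycle on this manifold. There, $(\alpha,\omega_1)$ obeys (4) up to $O(\epsilon)$, and

$$
\begin{aligned}
\dot x_1&=-\epsilon\ell(x_1-x_2)+O(\epsilon^2),\\
\dot x_2&=-\epsilon\ell(2x_2-x_1)-\epsilon\phi(\omega_2)+O(\epsilon^2),\\
\dot h&=-\epsilon d\textstyle\sum_{i=1}^2\omega_i(\omega_i-1)^2-\epsilon vf-\Theta\dot x_2+O(\epsilon^2),\\
\dot x_3&=\ell x_2-\kappa v+O(\epsilon),\\
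M\dot v&=\kappa x_3-\Delta v+f+p-P_1+O(\epsilon).
\end{aligned}\tag{7}
$$

For the third line we used $\dot\alpha=\omega_1-1-\epsilon v$ and $f(\alpha,p-\epsilon g)=f+\epsilon g\Theta_\alpha+O(\epsilon^2)$.

*Step 2: The return map.* At $\epsilon=0$, the vector $s=(x_1,x_2,h)$ is constant, and $(x_3,v)$ obeys a Hurwitz linear system with periodic input. Let $w$ be its deviation from the periodic response. The return map to $\{\omega_1=1,\ f>0\}$ has the form (2). The matrix $E(s)$ is a strict contraction in a Lyapunov norm, so (3) holds.

Let $\nu=2\pi/T$, and let $f_j$ be the Fourier coefficients of $f$ along (4). Since $f_0=0$, the periodic response satisfies

$$
A(p,h):=\langle vf\rangle=\sum_{j\ge1}\frac{2\Delta|f_j|^2}{\Delta^2+Z_j^2},\qquad Z_j=Mj\nu-\frac{\kappa^2}{j\nu}.
$$

Put $R=\langle\sum_{i=1}^2\omega_i(\omega_i-1)^2\rangle>0$ and $b=\Pi-A-dR$. Averaging (7) gives $S(s,0,0)=T\,(S_1,\,S_2,\,b-\langle\Theta\rangle S_2)$, where

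$$
S_1=-\ell(x_1-x_2),\qquad S_2=-\ell(2x_2-x_1)-\langle\phi(\omega_2)\rangle .
$$

*Step 3: Choice of the constants.* All quantities are now evaluated at $(p_0,h_0)$. Fix $\Delta>\langle f^2\rangle/\Pi$, so that $0<A<\Pi$ for all $M$ and $\kappa$. Fix $k\ge1$ with $f_k\ne0$. For large $M$, choose $\kappa$ so that $Z_k=\pm\Delta$. Then $\partial_\nu Z_k=2Mk+O(1)$. For $j\neq k$, both $|Z_j|$ and $\partial_\nu Z_j$ are of order $Mj$, uniformly in $j$. Hence

$$
\partial_hA=\mp\frac{2Mk|f_k|^2}{\Delta^2}\,\partial_h\nu+O(1).
$$

Since $\partial_h\nu\ne0$, one choice of sign makes $\partial_hA\to+\infty$ as $M\to\infty$. Set $d=(\Pi-A)/R$, which is positive and bounded in $M$. For large $M$ we have $b=0$ and $\partial_hb<0$. Fix such an $M$.

Next, set $x_1=x_2=-\langle\phi(\omega_2)\rangle/\ell$ and $P_2=x_2-p_0$. Together with $h=h_0$, this gives a zero $s_0$ of $S(\cdot,0,0)$. The matrix $T^{-1}\partial_sS$ at $s_0$ is the Jacobian of $(S_1,S_2,b)$, multiplied on the left by an elementary matrix. Reversing the two factors gives the similar matrix

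$$
\begin{pmatrix}-\ell\begin{pmatrix}1&-1\\-1&2\end{pmatrix}+O(1)&O(1)\\O(1)&\partial_hb\end{pmatrix},
$$

with bounds uniform in $\ell$. Its symmetric part is negative definite for large $\ell$. Lemma 2 now gives a stable limit cycle for small $\epsilon$. Its angles and frequencies approach those of Lemma 3, with $\omega_3\to1$, so it is secure.

Finally, the first two entries of $P_m^\star$ are $O(\epsilon)$. The optimal line flows are therefore $\gamma_i\sin\eta_i^0+O(1/\ell)+O(\epsilon)$, and Assumption 1 holds. ∎

**Remark 2.** Theorem 1 shows that no slope or sector bound on $\phi$, short of linearity, guarantees convergence on all networks. The input of [2] and the smooth saturation $\tanh(\omega-1)$ both fail in arbitrarily narrow bands.

## IV. Power Sharing on an Arbitrary Network

The inverters of Section III have very different sizes. In this section the grid is prescribed and the inverters can be almost identical. We assume that

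$$
\rho:=\tfrac12\phi''(1)\ne0 .
$$

The controller of [2] has $\rho=-1$.

### A. Choice of the Inverters

Fix a connected grid $(B,\Gamma)$ with $n\ge2$, a connected communication Laplacian $\mathcal L_0$, a load profile $P_0\notin\operatorname{span}\mathbf 1$, and a number $\nu>0$. The last of these will be the approximate angular frequency of the ripple.

Angles are taken in $\mathcal X=\mathbb R^n/\operatorname{span}\mathbf 1$, and $\equiv$ denotes equality there. Put

$$
K=Q^{-2},\qquad N(\theta)=B\Gamma\sin B^T\theta,\qquad L(\theta)=N'(\theta),\qquad L=L(0).
$$

For nonzero $y\in\mathcal X$ we have

$$
y^TLQ\mathcal L_0QLy>0.\tag{8}
$$

Indeed, equality would make the nonzero vector $Ly\perp\mathbf 1$ a multiple of $Q^{-1}\mathbf 1$. Hence there are unique $y_P,y_r\in\mathcal X$ with

$$
Q\mathcal L_0Q(Ly_P+P_0)\equiv0,\qquad Q\mathcal L_0QLy_r\equiv q^2 .
$$

They describe the angle shifts caused by the load and by the ripple. The *modal frequencies* $\nu_1,\dots,\nu_n$ are the square roots of the eigenvalues of $J^{-1}(K+L)$.

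**Assumption 2.**

(a) $(K+L)q=\nu^2Jq$. We write $\nu_1=\nu$.

(b) None of $\nu_2,\dots,\nu_n$ is an integer multiple of $\nu$, and $\nu_i+\nu_j\ne\nu_k$ for all $i,j,k$.

(c) $\rho\,C(y_P)<0$ and $C(y_r)<0$, where

$$
C(y)=\sum_k\gamma_k(B^Ty)_k(B^Tq)_k^2(B^T\zeta)_k,\qquad\zeta=(4\nu^2J-K-L)^{-1}\mathbf 1 .
$$

Condition (a) provides a mode in which all entries of $\xi$ move together, so that the consensus term does not damp it. Condition (c) will make the load flow excite this mode and make the ripple weaken its own excitation.

**Lemma 4.** *There are $J$ and $Q$ satisfying Assumption 2 for which all ratios $J_i/J_j$ and $q_i/q_j$ are as close to one as desired.*

*Proof.* Take $q=\sqrt\lambda\,(\mathbf 1+\delta r)$ with $\lambda>0$, $r\perp\mathbf 1$ and $\delta$ small. Define $J$ by (a), so that

$$
\lambda\nu^2J=I+\delta[\lambda Lr-2r]+O(\delta^2).
$$

At $\delta=0$ the modal frequencies are $\nu\sqrt{1+\lambda l}$, where $l$ runs over the eigenvalues of $L$. By analyticity, (b) holds at $\delta=0$ for all $\lambda$ outside a discrete set, and it then persists for small $\delta$. For such $\lambda$,

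$$
\lambda(4\nu^2J-K-L)=3I-\lambda L+\delta[4\lambda Lr-6r]+O(\delta^2).
$$

With $R_\lambda=(3I-\lambda L)^{-1}(3I-2\lambda L)$, we obtain $\zeta=\frac\lambda3(\mathbf 1+2\delta R_\lambda r)+O(\delta^2)$. Thus $C=\frac23\lambda^2\delta^3C_{r,\lambda}+O(\delta^4)$, where

$$
C_{r,\lambda}(y)=\sum_k\gamma_k(B^Ty)_k(B^Tr)_k^2(B^TR_\lambda r)_k .
$$

Moreover, $y_r=2\delta L^+\mathcal L_0^+r+O(\delta^2)$ and $y_P=-L^+P_0+O(\delta)$. The sign of $\delta$ is free, so it suffices to find an open set of pairs $(r,\lambda)$ with

$$
C_{r,\lambda}(L^+\mathcal L_0^+r)<0,\qquad C_{r,\lambda}(L^+P_0)\ne0.\tag{9}
$$

Let $r\perp\mathbf 1$ be an eigenvector of $\mathcal L_0$, and let $r_l$ be its component in the eigenspace of $L$ for the eigenvalue $l>0$. The first expression in (9) is a positive multiple of

$$
\sum_lt_l\,\frac{3-2\lambda l}{3-\lambda l},\qquad t_l=\sum_k\gamma_k(B^TL^+r)_k(B^Tr)_k^2(B^Tr_l)_k .
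$$

Since $\sum_k\gamma_k(B^TL^+r)_k(B^Tr)_k=|r|^2>0$, we have

$$
\sum_lt_l/l=\sum_k\gamma_k(B^TL^+r)_k^2(B^Tr)_k^2>0 .
$$

So some $t_l$ is nonzero. The expression then has a simple pole at $\lambda=3/l$ and is negative on one side of it. Hence the first condition in (9) holds on a nonempty open set.

The second expression in (9) is rational in $(r,\lambda)$ and positive at $(L^+P_0,0)$. It is therefore nonzero on an open dense set. ∎

### B. Loss of Optimal Power Sharing

Consider (1) with

$$
P=\mu P_0,\qquad\mathcal L=\epsilon\mathcal L_0,\qquad D=\epsilon dJ.\tag{10}
$$

By Lemma 4, the next result applies to every grid, communication graph and load profile fixed above.

**Theorem 2.** *Let $\phi''(1)\neq0$ and let Assumption 2 hold. For every sufficiently small $\mu>0$ there are $d>0$ and $P^\dagger\ne P_m^\star$ with the following property. For all sufficiently small $\epsilon>0$, the system (1), (10) satisfies Assumption 1 and has a secure stable limit cycle on which*

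$$
\omega(t)=\mathbf 1+O(\sqrt\epsilon),\qquad P_m(t)=P^\dagger+O(\sqrt\epsilon),
$$

*uniformly in $t$. Moreover, $|P^\dagger-P_m^\star|/\mu$ has a positive limit as $\mu\to0$.*

*Proof. Step 1: The return map.* Put $v=\omega-\mathbf 1$ and $g=P_m-P-N(\theta)$. Define $y$ near $0\in\mathcal X$ by

$$
y+Q^2N(y)\equiv\theta+Q^2(P_m-P).
$$

This is possible because $I+Q^2L$ is invertible on $\mathcal X$. Then $(y,v,g)$ are local coordinates, with $\theta=y+O(|g|)$ and $\xi=Q(\mu P_0+N(\theta)+g)$. The system becomes

$$
\begin{aligned}
(I+Q^2L(y))\dot y&\equiv v-\phi(\mathbf 1+v)-\epsilon Q\mathcal L_0\xi,\\
J\dot v&=[\mathbf 1+v]^{-1}g-\epsilon dJv,\\
\dot g&=-K\phi(\mathbf 1+v)-L(\theta)v-\epsilon Q^{-1}\mathcal L_0\xi .
\end{aligned}\tag{11}
$$

For frozen $y$ and $\epsilon=0$, the linear part in $(v,g)$ preserves the quadratic form

$$
v^TJv+g^T(K+L(y))^{-1}g.\tag{12}
$$

The simple mode in Assumption 2(a) continues to $(K+L(y))u_y=\nu_y^2Ju_y$. Since $L(y)=L+O(|y|^2)$, we may take $u_y=q+O(|y|^2)$. Write

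$$
(v,g)=\sqrt\epsilon\,\big(u_y\operatorname{Re}z,\,-\nu_yJu_y\operatorname{Im}z\big)+\sqrt\epsilon\,V(y)w .
$$

Here $z\in\mathbb C$, and $V(y)$ is a smooth orthonormal frame of the orthogonal complement of this mode, with respect to (12).

Now $\dot y=O(\epsilon)$, and its leading coefficient is an even polynomial of degree at most two in $(z,w)$. The other equations take the form

$$
(\dot z,\dot w)=(i\nu_yz,\Lambda(y)w)+\sqrt\epsilon\,F_1+\epsilon F_2+O(\epsilon^{3/2}).
$$

The matrix $\Lambda(y)$ is skew-symmetric. As polynomials in $(z,w)$, $F_1$ is even of degree at most two and $F_2$ is odd of degree at most three. The polynomial $F_1$ does not involve $d$, and its constant term vanishes at $(y,\mu)=0$.

By Assumption 2(b), none of the numbers $\nu_i$ and $\pm\nu_i\pm\nu_j\pm\nu_k$ vanishes. The homological equation for $F_1$ therefore has a unique even solution of degree at most two, smooth in $(y,\mu)$. Adding $\sqrt\epsilon$ times this solution to $(z,w)$ is the usual normal form step [13], and it removes $F_1$. The new $F_2$ is still odd of degree at most three. Its dependence on $d$, its linear part at $(y,\mu)=0$, and the leading term of $\dot y$ are unchanged.

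Let $a=|z|^2>0$ and $s=(y,a)$. The return map to $\arg z=0$ has the form (2) with $E=\exp(2\pi\Lambda(y)/\nu_y)$. By Assumption 2(b), $I-E$ is invertible for small $y$. Averaging over $\arg z$ gives

$$
S(s,0,0)=\frac{2\pi}{\nu_y}\big(Y,\;a(G-d)\big).
$$

The function $G(y,a,\mu)$ is smooth up to $a=0$, since $F_2$ is an odd polynomial, and

$$
(I+Q^2L(y))Y\equiv-Q\mathcal L_0Q(\mu P_0+N(y))-\tfrac\rho2a\,u_y^2 .
$$

By (8), the matrix $\partial_yY$ is Hurwitz at $(y,a,\mu)=0$, with Lyapunov function $y^T(L+LQ^2L)y$. Thus $Y=0$ has the smooth solution

$$
y(a,\mu)=\mu y_P-\tfrac\rho2a\,y_r+O(a^2+\mu^2).\tag{13}
$$

Define $G_*(a,\mu)=G(y(a,\mu),a,\mu)$.

*Step 2: Computation of $G_*$.* We use an exact energy balance. On any periodic solution of (1), all nodes have the same mean frequency $\Omega$. Let $\tilde\omega=\omega-\Omega\mathbf 1$, and let $\vartheta$ be its primitive with zero mean. Multiply the second equation of (1) by $\tilde\omega^T$ and average. The inertia, load and line terms vanish. Integrating $\langle\tilde\omega^TQ^{-1}\xi\rangle$ by parts, we obtain

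$$
\langle\tilde\omega^TD[\omega](\omega-\mathbf 1)\rangle-\langle\vartheta^TQ^{-1}\mathcal L\xi\rangle=\langle\vartheta^TK\phi(\omega)\rangle.\tag{14}
$$

Fix small $a>0$ and small $\mu$. Solve the fixed point equations for $(y,d,w)$, allowing either sign of $d$. The implicit function theorem applies, because $\partial_yY$, $-a$ and $E-I$ are invertible. It gives periodic solutions with $d\to G_*(a,\mu)$ as $\epsilon\to0$.

In the rest of this step, $y=y(a,\mu)$ and $u=u_y$. Let $\tau$ be time, rescaled so that the period is $2\pi$. Up to errors $O(\epsilon)$,

$$
\Omega=1,\qquad\tilde\omega=\sqrt{\epsilon a}\,u\cos\tau,\qquad\vartheta=\frac{\sqrt{\epsilon a}}{\nu_y}u\sin\tau,\qquad\xi-\langle\xi\rangle=-Q^{-1}\vartheta .
$$

The left side of (14) is therefore

$$
\frac{\epsilon^2a}{2\nu_y^2}\big(d\,\nu_y^2u^TJu+u^TQ^{-1}\mathcal L_0Q^{-1}u\big)+O(\epsilon^{5/2}).\tag{15}
$$

On the right side, expand $\phi$ about $\Omega$. The constant and linear terms contribute exactly zero. The cubic and higher terms contribute $O(\epsilon^{5/2})$, since $\langle\sin\tau\cos^3\tau\rangle=0$.

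Let $\epsilon a\,c$, with $c\in\mathbb R^n$ bounded, be the Fourier coefficient of $\sin2\tau$ in $\omega$. It is the only correction that enters $\langle\vartheta_i\tilde\omega_i^2\rangle$ at order $\epsilon^2$. In units of $\epsilon^2a^2u_i^2c_i/\nu_y$, it contributes $-\frac18$ through $\vartheta_i$ and $\frac12$ through $\tilde\omega_i^2$. Hence the right side of (14) is

$$
\frac{3\rho\,\epsilon^2a^2}{8\nu_y}\,c^TKu^2+O(\epsilon^{5/2}).\tag{16}
$$

To find $c$, differentiate the second equation of (1):

$$
\tfrac12J\tfrac{d^2}{dt^2}\omega^2+K\phi(\omega)+\tfrac d{dt}N(\theta)=-Q^{-1}\mathcal L\xi-\tfrac d{dt}\big(D[\omega](\omega-\mathbf 1)\big).
$$

Take the coefficient of $\sin2\tau$. The right side and the terms in $\tilde\omega^2$ contribute $O(\epsilon^{3/2})$. To leading order, the quadratic term of $N$ is $-\frac12B\Gamma[\sin B^Ty](B^T\vartheta)^2$. Thus

$$
(4\nu_y^2J-K-L(y))\,c=-\frac1{2\nu_y}B\Gamma[\sin B^Ty](B^Tu)^2+O(\sqrt\epsilon).
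$$

Equating (15) and (16) and letting $\epsilon\to0$ gives

$$
G_*\nu_y^2u^TJu+u^TQ^{-1}\mathcal L_0Q^{-1}u=-\frac{3\rho a}8(Ku^2)^T(4\nu_y^2J-K-L(y))^{-1}B\Gamma[\sin B^Ty](B^Tu)^2 .
$$

Since $Q^{-1}u=\mathbf 1+O(|y|^2)$, the second term on the left is $O(|y|^4)$, and $Ku^2=\mathbf 1+O(|y|^2)$. With (13), we obtain the Taylor expansion

$$
G_*(a,\mu)=a(k_1\mu-k_2a)+O(|a|^3+|\mu|^3),\tag{17}
$$

where

$$
k_1=-\frac{3\rho\,C(y_P)}{8\nu^2q^TJq},\qquad k_2=-\frac{3\rho^2C(y_r)}{16\nu^2q^TJq}.
$$

Both constants are positive by Assumption 2(c).

*Step 3: Stability.* Fix $x\in(\frac12,1)$ and set

$$
a=xk_1\mu/k_2,\qquad d=G_*(a,\mu),\qquad s_0=(y(a,\mu),a).
$$

Then $S(s_0,0,0)=0$. For small $\mu>0$, (17) gives $d>0$ and $\partial_aG_*<0$.

Consider the Jacobian of $(Y,a(G-d))$ at $s_0$. Its last row tends to zero with $\mu$. It thus has $n-1$ eigenvalues near those of the Hurwitz matrix $\partial_yY(0)$, and one real eigenvalue near zero. Its determinant is $a\,\partial_aG_*\det\partial_yY$, so that eigenvalue is negative. Hence $\partial_sS(s_0,0,0)$ is Hurwitz.

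It remains to check (3). Let $F_2^w$ be the $w$-component of $F_2$, and let $w(t)=e^{\Lambda(y)t}w$. Since $\Lambda$ is skew-symmetric, the variational equation gives, for $|w|=1$,

$$
|(E+\epsilon\,\partial_wW)w|^2=1+2\epsilon\int_0^{2\pi/\nu_y}w(t)^T\,\partial_wF_2^w\,w(t)\,dt+O(\epsilon^{3/2}).
$$

Here $\partial_wF_2^w$ is evaluated at $(z,w)=(\sqrt a\,e^{i\nu_yt},0)$. The integral is continuous in $(y,a,\mu,d)$. It suffices to show that it is negative when these parameters vanish.

At that point the linearized coordinate change gives $g=(K+L)Q\xi$. By (11) and (12), the integral equals $-\int\xi^T\mathcal L_0\xi\,dt$ along the undamped linear motion $(v,g)=V(0)w(t)$. If it vanishes, then $\xi(t)\in\operatorname{span}\mathbf 1$, so $v=-Q\dot\xi$ is a multiple of $q$. But $v^TJq=0$ on the complement of the first mode. Hence $v=0$ and $g=J\dot v=0$, contradicting $|w|=1$.

Thus (3) holds for small $\mu$, and Lemma 2 gives a stable limit cycle. On it, $\theta=y(a,\mu)+O(\sqrt\epsilon)$ and $(v,g)=O(\sqrt\epsilon)$. The cycle is therefore secure, and the estimates of the theorem hold with $P^\dagger=\mu P_0+N(y(a,\mu))$.

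At $a=0$, the equation $Y=0$ says that $\mathcal L_0Q(\mu P_0+N(y))$ is a multiple of $Q^{-1}\mathbf 1$. This vector is also orthogonal to $\mathbf 1$, so it vanishes. Hence $P_m^\star=\mu P_0+N(y(0,\mu))$, and Assumption 1 holds. Finally, (13) gives

$$
P^\dagger-P_m^\star=-\frac{\rho\,xk_1}{2k_2}\,\mu\,Ly_r+O(\mu^2),
$$

and $Ly_r\ne0$ because $C(y_r)\neq0$. ∎

**Remark 3.** The curvature of $\phi$ acts twice. Through (16), it turns the second harmonic created by a loaded line into a supply of energy. Through (13), it rectifies the ripple into a bias of order $\epsilon$, which a consensus term of order $\epsilon$ cannot suppress. In contrast with [9], the network generates this bias itself.

**Remark 4.** A stable limit cycle persists under small changes of all parameters, so the equality in Assumption 2(a) need not hold exactly. Taking $\mu$ and then $\epsilon$ small places the cycle arbitrarily close to the optimal equilibrium. With a linear input, a local sublevel set of $H$ is a region of attraction whose size is independent of $D$, $\mathcal L$ and small $\mu$. For these networks, removing the factor $1/\omega$ from the integrator of [2] therefore sends every point of the former cycle to the optimum.

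## V. Numerical Example

The following values are computed from the formulas of Section IV, not by simulation. Take two ICIs with the controller of [2], so that $\rho=-1$, and let

$$
B=\begin{pmatrix}1\\-1\end{pmatrix},\quad\gamma=2,\quad\mathcal L_0=BB^T,\quad q=\begin{pmatrix}1\\1/2\end{pmatrix},\quad J=\frac2{\nu^2}I,\quad P_0=\begin{pmatrix}3\\0\end{pmatrix}.
$$

The load sits at the expensive inverter, and the optimal dispatch is $P_m^\star=\mu(1,2)^T$.

Here $K+L=\left(\begin{smallmatrix}3&-2\\-2&6\end{smallmatrix}\right)$, so $(K+L)q=2q$ and the modal frequencies are $\nu$ and $\nu\sqrt{7/2}$. Furthermore,

$$
\zeta=(0,\tfrac12)^T,\qquad C(y)=-\tfrac14B^Ty,\qquad B^Ty_P=-1,\qquad B^Ty_r=\tfrac16 .
$$

Assumption 2 holds, with $k_1=3/80$ and $k_2=1/320$. For $x\in(\frac12,1)$, to leading order in $\mu$,

$$
a=12x\mu,\qquad d=\tfrac9{20}x(1-x)\mu^2,\qquad P^\dagger=\mu(1+2x,\;2-2x)^T .
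$$

The generation cost is $1+2x^2$ times the optimal cost.

For $x=\frac34$, the ripple at node 1 has amplitude about $3\sqrt{\mu\epsilon}$. The load is shared in the ratio $5:1$ instead of $1:2$, and the cost rises by the factor $17/8$. As $x\to1$, the cheap inverter supplies almost nothing and the factor tends to $3$.

## VI. Conclusion

We studied how the input of the secondary integrator affects a lossless network of ICIs. Among smooth inputs with positive slope at the nominal frequency, only those that are linear on the frequency band make all secure solutions converge on all feasible networks. For the input proposed in [2], every connected grid with two or more nodes admits parameters for which an arbitrarily small, stable ripple maintains a dispatch error comparable with the load. The constructions are perturbative and rely on weak damping and weak communication. Explicit thresholds on these quantities, and the effect of voltage and filter dynamics, remain open.

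## References

[1] T. Jouini, C. Arghir, and F. Dörfler, "Grid-friendly matching of synchronous machines by tapping into the DC storage," *IFAC-PapersOnLine*, vol. 49, no. 22, pp. 192–197, 2016.

[2] P. Monshizadeh, C. De Persis, T. Stegink, N. Monshizadeh, and A. van der Schaft, "Stability and frequency regulation of inverters with capacitive inertia," arXiv:1704.01545, 2017.

[3] J. W. Simpson-Porco, F. Dörfler, and F. Bullo, "Synchronization and power sharing for droop-controlled inverters in islanded microgrids," *Automatica*, vol. 49, no. 9, pp. 2603–2611, 2013.

[4] S. Trip, M. Bürger, and C. De Persis, "An internal model approach to (optimal) frequency regulation in power grids with time-varying voltages," *Automatica*, vol. 64, pp. 240–253, 2016.

[5] E. Weitenberg, C. De Persis, and N. Monshizadeh, "Exponential convergence under distributed averaging integral frequency control," *Automatica*, vol. 98, pp. 103–113, 2018.

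[6] J. W. Simpson-Porco, "On stability of distributed-averaging proportional-integral frequency control in power systems," arXiv:2003.04461, 2020.

[7] Y. Jiang, W. Cui, B. Zhang, and J. Cortés, "Stable reinforcement learning for optimal frequency control: A distributed averaging-based integral approach," arXiv:2205.00411, 2022.

[8] P. Monshizadeh, C. De Persis, N. Monshizadeh, and A. van der Schaft, "Nonlinear analysis of an improved swing equation," in *IEEE Conference on Decision and Control*, 2016, pp. 4116–4121.

[9] N. Monshizadeh, C. De Persis, and J. W. Simpson-Porco, "The cost of dishonesty on optimal distributed frequency control of power networks," in *IEEE Conference on Decision and Control*, 2016, pp. 7508–7513.

[10] C. Luo, T. Liu, X. Wang, and X. Ma, "Design-oriented analysis of DC-link voltage control for transient stability of grid-forming inverters," *IEEE Transactions on Industrial Electronics*, 2024.

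[11] V. O. Kononenko, *Vibrating Systems with a Limited Power Supply*. Iliffe, 1969.

[12] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *Journal of Differential Equations*, vol. 31, pp. 53–98, 1979.

[13] J. A. Sanders, F. Verhulst, and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, 2007.
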